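\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{property}{Axiom}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{\bf Monotonicity on many comparisons: a one-third threshold for continuous inconsistency indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

{\small\noindent
One of the axioms of Brunelli and Fedrizzi for inconsistency indices says that, if a consistent pairwise comparison matrix is spoiled in a single comparison, then reducing the error cannot raise the index. We study how many simultaneous errors this axiom can be made to cover. Suppose that up to $d$ errors are allowed in each row of a matrix of order $n\geq 3$. If $d<n/3$, we construct an index, though not in closed form, which satisfies the stronger axiom and all the original ones. If $d\geq (n+2)/3$, no continuous index that recognizes consistency can satisfy it. Without continuity the threshold moves from $n/3$ to $n/2$. If the errors are counted over the whole matrix, the largest admissible number is exactly $n-2$, and it is attained by an index computed from one assignment problem. By contrast, no differentiable index that recognizes consistency tolerates two errors.}

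\section{Introduction}

In the Analytic Hierarchy Process of \citet{Saaty1977}, and in many related methods, a decision maker compares alternatives two at a time and an inconsistency index is used to decide whether the answers can be trusted. When they cannot, some of them are revised. One would like the index to acknowledge a good revision: if most judgments were right and the wrong ones have been moved towards their right values, then the reported inconsistency should not go up.

\citet{BF2015} included the simplest case of this requirement among their five axioms for inconsistency indices. Their fourth axiom, monotonicity on single comparisons, concerns matrices with one wrong judgment. It had been verified for Saaty's index by \citet{AG1993}, and it is already strong enough to exclude some published indices. The system has since been extended and debated. \citet{Brunelli2017} added invariance under inversion of preferences, and \citet{BF2019} gave a general family of indices, built from triads, which satisfies the enlarged list. Other systems were proposed by \citet{KS2014}, \citet{KU2018} and \citet{Csato2018}, and one based on Pareto dominance by \citet{BF2024}; see \citet{PKM2024} for a survey. As far as we know, none of these works determines whether the fourth axiom can cover several wrong judgments.

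A decision maker seldom errs only once, so the question is a natural one. It can be asked in two ways, by bounding the number of errors in each row or in the whole matrix. Similar budgets for adversarial errors are familiar in the recovery of scores from pairwise data \citep{Huang2017,Agarwal2020,LS2022}, where the aim is to identify the underlying scores. In our setting, the underlying consistent matrix is guaranteed to be unique only up to about $n/4$ errors per row, where $n$ is the number of alternatives. At $n/2$ errors per row, the errors can turn one consistent matrix into another, and monotonicity becomes plainly impossible.

Our main result is that the true limit is neither of these. The stronger axiom is compatible with the others if there are fewer than $n/3$ errors per row, and incompatible if $(n+2)/3$ or more are allowed. For each $n$ this leaves at most one number of errors undecided. The obstruction is continuity, since without it the limit is $n/2$. For errors counted over the whole matrix we obtain the exact limit $n-2$, together with an explicit index attaining it. We also find the exact limits for differentiable indices, for sums over triads and for strict monotonicity.

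Sections \ref{sec:prelim} and \ref{sec:indices} fix the notation and list the indices to be examined. Section \ref{sec:axioms} introduces the stronger axioms and states the two main theorems. Section \ref{sec:results} deals with particular classes of indices, and Section \ref{sec:discussion} with what remains open. The longer proofs are collected in the appendix.

\section{Preliminaries}
\label{sec:prelim}

The order $n\geq 3$ is fixed, and $N=\{1,\ldots,n\}$. A \emph{pairwise comparison matrix} is a positive matrix $\A=(a_{ij})_{n\times n}$ with $a_{ij}a_{ji}=1$ for all $i,j$. It is \emph{consistent} if $a_{ik}=a_{ij}a_{jk}$ for all $i,j,k$. An \emph{inconsistency index} is a real function $I$ on these matrices. Below, A1--A5 are the axioms of \citet{BF2015}, with their convention that consistency gives the minimum value, here normalized to zero. A6 is the property added by \citet{Brunelli2017}.
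\begin{description}
\item[A1] $I(\A)\geq 0$, with equality if and only if $\A$ is consistent.
\item[A2] $I$ is invariant under relabelling of the alternatives.
\item[A3] $I((a_{ij}^{b}))\geq I(\A)$ for all $b>1$.
\item[A4] If $a_{pq}$ and $a_{qp}$ in a consistent matrix are replaced by $a_{pq}^{\delta}$ and $a_{qp}^{\delta}$, then the index is non-decreasing in $\delta$ for $\delta>1$ and non-increasing for $\delta<1$.
\item[A5] $I$ is continuous.
\item[A6] $I(\A^{\mathrm T})=I(\A)$.
\end{description}

In the proofs we identify $\A$ with the skew-symmetric matrix $\X=(x_{ij})=(\ln a_{ij})$ and write $I(\X)$ for $I(\A)$. Whenever we specify $x_{ij}$, it is understood that $x_{ji}=-x_{ij}$. A \emph{pair} is an unordered pair of distinct elements of $N$. The consistent matrices form the linear space
\[
\mathcal Z=\{(\varphi_i-\varphi_j)_{n\times n} : \varphi\in\mathbb R^n\},
\]
and they are characterized by the vanishing of all the triad deviations
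\[
\tau_{ijk}=x_{ij}+x_{jk}+x_{ki}=\ln(a_{ij}a_{jk}a_{ki}).
\]
For $S\subseteq N$, we write $S^c=N\setminus S$ and let $\D_S\in\mathcal Z$ be the matrix with entries $1$ on $S\times S^c$, $-1$ on $S^c\times S$ and $0$ elsewhere. Note that $\D_{S^c}=-\D_S$. Finally, $\|\X\|=\max_{i,j}|x_{ij}|$.

\section{Inconsistency indices}
\label{sec:indices}

\citet{BF2015} proved A1--A5 for three indices. One is Saaty's $CI=(\lambda_{\max}-n)/(n-1)$, where $\lambda_{\max}$ is the Perron eigenvalue of $\A$. The other two belong to the following class, which is a case of the aggregation scheme of \citet{BF2019} without its regularity assumptions.

\begin{definition}[Sum over triads]
\label{def:sum}
An index is a sum over triads if $I(\A)=\sum_{i<j<k}F(|\tau_{ijk}|)$, where $F(0)=0$ and $F(s)>0$ for $s>0$.
\end{definition}

The index $CI^*$ of \citet{PL2003} has $F(s)=(e^s+e^{-s}-2)/\binom n3$. The Geometric Consistency Index $GCI$ has $F(s)$ proportional to $s^2$ \citep{BCF2013}. We need one more member of this class, and one index which takes a maximum instead of a sum.

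\begin{definition}[Indices $CD$ and $K$]
The index of \citet{CD2009}, in logarithmic form, and the index of \citet{DK1994} are
\[
CD(\A)=\binom n3^{-1}\sum_{i<j<k}|\tau_{ijk}|,
\qquad
K(\A)=1-\exp\Big(-\max_{i<j<k}|\tau_{ijk}|\Big).
\]
\end{definition}

The index which tolerates the largest total number of errors is of a different kind.

\begin{definition}[Assignment index]
With $\sigma$ ranging over all permutations of $N$, let
\[
AP(\A)=\ln\max_{\sigma}\prod_{i=1}^n a_{i\sigma(i)}=\max_\sigma\sum_{i=1}^n x_{i\sigma(i)} .
\]
\end{definition}

This is the value of a linear assignment problem, also known as the max-algebraic permanent \citep{Butkovic2003}. It is convex in $\X$ and computable in polynomial time. A related quantity, the largest geometric mean along a cycle, was applied to pairwise comparisons by \citet{EvdD2004}.

\section{Axioms}
\label{sec:axioms}

Both extensions of A4 rest on the same notion of a good revision.

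\begin{definition}[Correction]
Let $\A,\B,\C$ be pairwise comparison matrices, with $\C$ consistent. Then $\B$ is a correction of $\A$ towards $\C$ if every $b_{ij}$ lies between $c_{ij}$ and $a_{ij}$, endpoints included.
\end{definition}

Thus a correction leaves the right judgments alone and does not overshoot on the wrong ones. In logarithms, this is the order relation used to define orthant-monotonic norms \citep{Gries1967}. Throughout, $d$ and $k$ in the names of axioms denote positive integers.

\subsection*{Axiom T$(k)$: Monotonicity on $k$ comparisons in total}

\begin{property}
An index $I$ satisfies \textup{T}$(k)$ if $I(\B)\leq I(\A)$ whenever $\A$ differs from a consistent matrix $\C$ in at most $k$ pairs and $\B$ is a correction of $\A$ towards $\C$.
\end{property}

\begin{example}
Let $\C$ be the matrix of ones of order $5$, and let
\[
\A=\begin{pmatrix}
1&4&2&1&1\\ 1/4&1&1&1&1\\ 1/2&1&1&1&1\\ 1&1&1&1&1\\ 1&1&1&1&1
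\end{pmatrix},
\qquad
\B=\begin{pmatrix}
1&4&1&1&1\\ 1/4&1&1&1&1\\ 1&1&1&1&1\\ 1&1&1&1&1\\ 1&1&1&1&1
\end{pmatrix}.
\]
One of the two errors of $\A$ has been removed in $\B$. Nevertheless, $CI^*(\A)=0.6$ and $CI^*(\B)=0.675$, in violation of T$(2)$.
\end{example}

\subsection*{Axiom R$(d)$: Monotonicity on $d$ comparisons per row}

The second extension allows every alternative to be misjudged, provided that none is misjudged too often. It covers up to $nd/2$ wrong pairs.

\begin{property}
An index $I$ satisfies \textup{R}$(d)$ if $I(\B)\leq I(\A)$ whenever $\A$ differs from a consistent matrix $\C$ in at most $d$ entries of each row and $\B$ is a correction of $\A$ towards $\C$.
\end{property}

Either axiom is said to hold \emph{strictly} if its inequality is strict whenever $\B\neq\A$. Both become stronger as their parameter grows, and
\[
\mathrm R(d)\ \Rightarrow\ \mathrm T(d)\ \Rightarrow\ \mathrm T(1)\ \Rightarrow\ \mathrm{A4}.
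\]

\subsection{Significance of the axioms}

An index sees $\A$ but not $\C$. It must therefore respect corrections towards every consistent matrix that explains $\A$ with few errors. For small $d$ there is at most one such matrix. Indeed, a non-constant vector $\varphi$ takes some value at most $n/2$ times, so that
\begin{equation}
\label{eq:half}
\text{every nonzero $\Z\in\mathcal Z$ has a row with at least $n/2$ nonzero entries.}
\end{equation}
Hence $\C$ is unique if $4d<n$. For larger $d$ there may be rival explanations.

\begin{example}
Let $n=7$, let $a_{14}=a_{15}=a_{26}=a_{27}=a_{34}=a_{35}=2$, and let the other entries above the diagonal be $1$. This matrix has at most two errors per row with respect to the weights $(1,1,1,1,1,1,1)$, and also with respect to the weights $(2,2,2,1,1,1,1)$.
\end{example}

Moreover, a correction towards one explanation may create another, towards which one can correct in turn. The axiom then imposes arbitrarily long chains of inequalities, and the problem is to decide whether a continuous function can obey them all.

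\subsection{Logical consistency}

\begin{theorem}
\label{th:rows}
Let $n\geq3$ and $d\geq 1$.
\begin{enumerate}
\item[(i)] If $3d<n$, then some index $I$ satisfies A1--A6 and \textup{R}$(d)$. It can be chosen so that, whenever $\A$ differs from a consistent $\C$ in at most $d$ entries of each row,
\begin{equation}
\label{eq:bound}
\max_{i,j}\Big|\ln\frac{a_{ij}}{c_{ij}}\Big|\leq I(\A)\leq 2^{L}\max_{i,j}\Big|\ln\frac{a_{ij}}{c_{ij}}\Big|,
\qquad L=1+\Big\lfloor\frac{nd}{2(n-3d)^2}\Big\rfloor .
\end{equation}
\item[(ii)] If $3d\geq n+2$, then no index satisfies A1, A5 and \textup{R}$(d)$.
\item[(iii)] An index satisfying A1--A4, A6 and \textup{R}$(d)$, not necessarily continuous, exists if and only if $2d<n$.
\end{enumerate}
\end{theorem}

The largest $d$ compatible with A1--A6 therefore lies between $\lfloor (n-1)/3\rfloor$ and $\lfloor (n+1)/3\rfloor$, and it equals $(n-1)/3$ when $n\equiv1\pmod 3$. If $d\leq(1/3-\eta)n$ with $\eta>0$, then $L\leq 1+1/(54\eta^2)$, so the factor in (\ref{eq:bound}) is bounded independently of $n$.

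The proof is in the appendix. For $3d<n$, two rival explanations differ by a common factor on one group of alternatives, and so they split $N$ in two. We show that, along any chain of corrections, this split can change at most $L-1$ times. This makes it possible to value a matrix by the largest error met along the chains which start from it. For $3d\geq n+2$, two splits can alternate forever, and the chain carries all the judgments along except one. The next example shows the outcome.

\begin{example}
Let $n=7$ and $d=3$, and for $\alpha>1$ and $m=0,1,2,\ldots$ put
\[
\A_m=\begin{pmatrix}
1&1&1&\alpha&\alpha&\alpha^m&1\\
1&1&1&\alpha&\alpha&\alpha^m&\alpha^m\\
1&1&1&\alpha&\alpha&\alpha^m&\alpha^m\\
\alpha^{-1}&\alpha^{-1}&\alpha^{-1}&1&1&\alpha^m&\alpha^m\\
\alpha^{-1}&\alpha^{-1}&\alpha^{-1}&1&1&\alpha^m&\alpha^m\\
\alpha^{-m}&\alpha^{-m}&\alpha^{-m}&\alpha^{-m}&\alpha^{-m}&1&1\\
1&\alpha^{-m}&\alpha^{-m}&\alpha^{-m}&\alpha^{-m}&1&1
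\end{pmatrix}.
\]
The proof of part (ii) shows that R$(3)$ alone forces $I(\A_m)=I(\A_0)$. Take $\alpha=9^{1/m}$ with $m$ large. Then $\A_0$ is as close as we please to the matrix of ones, while $\A_m$ has $a_{12}=a_{17}=1$ and $a_{27}=9$.
\end{example}

When errors are counted over the whole matrix, continuity costs nothing.

\begin{theorem}
\label{th:total}
Let $n\geq 3$. The assignment index $AP$ satisfies A1--A6 and \textup{T}$(n-2)$. No index satisfies A1 and \textup{T}$(n-1)$.
\end{theorem}

\begin{proof}
The sum $\sum_i x_{i\sigma(i)}$ is unchanged when a matrix of $\mathcal Z$ is added to $\X$. Hence so is $AP$, which vanishes on $\mathcal Z$. The two cyclic permutations of a triad give $AP(\X)\geq|\tau_{ijk}|$, and A1 follows. A2 and A5 are clear, A3 follows from $AP(b\X)=b\,AP(\X)$ for $b>0$, and A6 follows on replacing $\sigma$ by $\sigma^{-1}$.

By the invariance just noted, it suffices to prove T$(n-2)$ for corrections towards $\zero$. Let $\X$ have at most $n-2$ nonzero pairs, and write $x^+=\max\{x,0\}$. We claim that
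\begin{equation}
\label{eq:plus}
AP(\X)=\max_\sigma\sum_{i=1}^n x^+_{i\sigma(i)} .
\end{equation}
This is enough, because a correction towards $\zero$ increases no $x^+_{ij}$ and creates no nonzero pair.

Only the inequality $\geq$ needs proof. Take $\sigma$ optimal on the right of (\ref{eq:plus}), and consider the directed graph on $N$ formed by the arcs $(i,\sigma(i))$ with $x_{i\sigma(i)}>0$. Let it have $f$ arcs, so that $f\leq n-2$. Its components are directed cycles and exactly $m=n-f\geq2$ directed paths, where an isolated vertex counts as a path. Number the paths modulo $m$. For each $r=1,\ldots,m-1$, complete the graph to a permutation by joining the end of path $h$ to the start of path $h+r$, for all $h$.

These $m-1$ sets of new arcs are pairwise disjoint, and every new arc joins two different components. Now $\X$ has at most $n-2$ negative entries, and $f$ of them correspond to the reversed arcs of the graph, which stay inside components. At most $m-2$ remain, so one of the completions uses no negative entry. This proves (\ref{eq:plus}).

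For the last statement, $\D_{\{1\}}$ is consistent and has $n-1$ nonzero pairs. Setting all but one of them to zero is a correction towards $\zero$ which gives an inconsistent matrix. Thus A1 and T$(n-1)$ contradict each other.
\end{proof}

\section{On the satisfaction of the axioms}
\label{sec:results}

We now ask how close the usual indices come to these limits. The first result shows that the original axiom cannot be extended to two arbitrary errors for any smooth index.

\begin{proposition}
\label{prop:smooth}
An index which satisfies A1 and A5 and is differentiable at every inconsistent matrix violates \textup{T}$(2)$, and hence \textup{R}$(2)$.
\end{proposition}

\begin{proof}
Suppose that T$(2)$ holds. For $s\in[0,1]$, let $\X(s)$ be $s\D_{\{1\}}$ with its $(1,2)$ entry replaced by $1$. For $s<1$ this matrix is inconsistent. If we change its entry $(1,j)$, with $j\geq3$, we obtain a matrix that differs from $s\D_{\{1\}}$ in two pairs and has $\X(s)$ as a correction. Hence, as a function of $x_{1j}$ alone, $I$ has a minimum at $\X(s)$, and $\partial I/\partial x_{1j}=0$ there. These are the only variables which move with $s$, so $I(\X(s))$ is constant on $[0,1)$. By A5, $I(\X(0))=I(\X(1))=I(\D_{\{1\}})=0$, contrary to A1.
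\end{proof}

This applies, for every $n\geq3$, to $GCI$, to $CI^*$ and, since the Perron eigenvalue is simple, to $CI$. On the other hand, $GCI$ and $CI^*$ satisfy R$(1)$, because with one error per row no triad contains two errors. The index $K$ goes one step further.

\begin{proposition}
\label{prop:K}
For $n\geq4$, the index $K$ satisfies \textup{T}$(2)$ but neither \textup{T}$(3)$ nor \textup{R}$(2)$.
\end{proposition}

The index $CD$ does much better, and it is optimal in two senses. The proof weighs the triads improved by a change of one entry against those made worse, as in the discussion of \citet{Brunelli2016}.

\begin{proposition}
\label{prop:CD}
Let $n\geq3$.
\begin{enumerate}
\item[(i)] Some sum over triads satisfies \textup{R}$(d)$ if and only if $4d\leq n+2$, and some sum over triads satisfies \textup{T}$(k)$ if and only if $2k\leq n$.
\item[(ii)] Some index satisfies \textup{R}$(d)$ strictly if and only if $4d\leq n+1$, and some index satisfies \textup{T}$(k)$ strictly if and only if $2k\leq n-1$.
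\end{enumerate}
In all four cases $CD$, which satisfies A1--A6, is such an index.
\end{proposition}

Table \ref{tab:summary} collects the limits.

\begin{table}[htbp]
\small\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|cc}
Class of indices & largest $d$ in R$(d)$ & largest $k$ in T$(k)$\\
\hline
A1--A6, differentiable & $1$ & $1$\\
A1--A6, new axiom holding strictly & $\lfloor (n+1)/4\rfloor$ & $\lfloor (n-1)/2\rfloor$\\
A1--A6, sum over triads & $\lfloor (n+2)/4\rfloor$ & $\lfloor n/2\rfloor$\\
A1--A6 & $\lfloor (n-1)/3\rfloor$ or $\lfloor (n+1)/3\rfloor$ & $n-2$\\
A1--A4 and A6 & $\lfloor (n-1)/2\rfloor$ & $n-2$
\end{tabular}
\caption{The number of errors tolerated by the best index of each class, for $n\geq 3$}
\label{tab:summary}
\end{table}

\section{Discussion and Future Research}
\label{sec:discussion}

Theorem \ref{th:rows} does not decide the cases $n=3d$ and $n=3d-1$. Proposition \ref{prop:CD} gives a positive answer for $(n,d)=(3,1)$ and $(6,2)$, and we leave the others open.

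The index of Theorem \ref{th:rows}(i) is obtained from a supremum over chains and an extension theorem. It settles what the axioms permit, but we have no efficient way of computing it. Proposition \ref{prop:CD} shows that, for $4d>n+2$, no replacement can be a sum over triads or reward every correction strictly. It would be useful to know whether one can be convex in the logarithms, as $AP$ is, and more generally where the threshold for convex indices lies between $n/4$ and $n/3$.

The impossibility in Theorem \ref{th:rows}(ii) uses neither symmetry nor extreme judgments. All the matrices in its proof have entries in $[1/e,e]$, so restricting attention to the interval $[1/9,9]$ does not avoid it.

\subsection{Conclusions}

Monotonicity on single comparisons is as much as a differentiable index can offer when the errors may fall anywhere, but the remaining axioms allow far more. They are compatible with monotonicity on any $n-2$ comparisons, and with monotonicity on about one third of the comparisons in every row. The first bound is exact and the second is exact to within one comparison per row.

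\appendix
\section*{Appendix}

Call a skew-symmetric matrix \emph{sparse} if each of its rows has at most $d$ nonzero entries. Write $\Y\sqsubseteq\X$ if each $y_{ij}$ lies between $0$ and $x_{ij}$. In this notation, R$(d)$ says that $I(\Z+\Y)\leq I(\Z+\X)$ whenever $\Z\in\mathcal Z$, $\X$ is sparse and $\Y\sqsubseteq\X$.

\begin{proof}[Proof of Theorem \ref{th:rows}(i)]
Let $3d<n$ and let $\mathcal S$ be the set of sparse matrices. By (\ref{eq:half}), $\mathcal S\cap\mathcal Z=\{\zero\}$. We consider two kinds of moves within $\mathcal S$:
\begin{itemize}
\item a \emph{contraction} replaces $\X$ by some $\Y\sqsubseteq\X$, possibly $\X$ itself;
\item a \emph{shift} replaces $\X$ by $\X-\Z$, where $\Z\in\mathcal Z$ is nonzero and $\X-\Z$ is sparse.
\end{itemize}
A \emph{chain} is a finite sequence of moves, and $\Y$ is \emph{reachable} from $\X$ if some chain leads from $\X$ to $\Y$. The reverse of a shift is a shift, and only $\zero$ is reachable from $\zero$.

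\begin{description}
\item[Step 1: the form of a shift.]
If $\X$ and $\X-\Z$ are sparse, each row of $\Z=(\varphi_i-\varphi_j)$ has at most $2d$ nonzero entries. Every value of $\varphi$ is therefore taken at least $n-2d>n/3$ times. If $\Z\neq\zero$, there are exactly two values, and
\begin{equation}
\label{eq:shift}
\Z=a\D_S,\qquad a>0,\qquad |S|,|S^c|\geq n-2d .
\end{equation}
We call $\{S,S^c\}$ the \emph{cut} of the shift. Its \emph{load} is the number of pairs $\{i,j\}$ with $x_{ij}\neq0$ and with $i,j$ on the same side of the cut. The load is the same whether it is computed before or after the shift, and it lies in $[0,nd/2]$.

\item[Step 2: the cut changes at most $L-1$ times.]
Consider two shifts of a chain with only contractions between them. By (\ref{eq:shift}), we may say that the first leads from $\X-a\D_{S_1}$ to $\X$ and the second from $\Y$ to $\Y-b\D_{S_2}$, where $a,b>0$ and $\Y\sqsubseteq\X$. If the two cuts coincide, the second load is at most the first. We show that, if they differ, it is smaller by at least $(n-3d)^2$.

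In each row, $\X$ agrees with $a\D_{S_1}$ in all but at most $d$ entries, and $\Y$ agrees with $b\D_{S_2}$ in all but at most $d$ entries. A nonzero entry of $\Y$ has the sign of the corresponding entry of $\X$. Hence, for both $h=1$ and $h=2$,
\begin{equation}
\label{eq:signs}
\begin{aligned}
i\in S_h\ &\Rightarrow\ x_{ij}>0\ \text{ for at least $n-|S_h|-d$ indices } j\notin S_h,\\
i\notin S_h\ &\Rightarrow\ x_{ij}<0\ \text{ for at least $|S_h|-d$ indices } j\in S_h .
\end{aligned}
\end{equation}
If there is an $i\in S_1\setminus S_2$, counting the positive and negative entries of row $i$ gives $n-|S_1|+|S_2|\leq3d$. If there is an $i\in S_2\setminus S_1$, we get $n-|S_2|+|S_1|\leq3d$ in the same way. The two together would give $n\leq3d$. So one of $S_1,S_2$ properly contains the other.

It follows that $N$ has a partition into nonempty sets $U,V,W$ such that the first cut is $\{U,V\cup W\}$ and the second is $\{U\cup V,W\}$. Let $i\in V$. By (\ref{eq:signs}), row $i$ of $\X$ has at least $|U|-d$ nonzero entries in the columns $U$ and at least $|W|-d$ in the columns $W$. Thus $|U|+|W|\leq3d$, that is,
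\[
|V|\geq n-3d .
\]
Let $r_i$ be the number of $j\in W$ with $x_{ij}\neq0$, and $r_i'$ the number of $j\in U$ with $y_{ij}\neq0$. Row $i$ of $\Y-b\D_{S_2}$ has $r_i'$ nonzero entries in the columns $U$. It is also nonzero in each of the $|W|-r_i$ columns $j\in W$ with $x_{ij}=0$, since there $y_{ij}=0$. As this matrix is sparse, (\ref{eq:shift}) gives
\[
r_i-r_i'\geq|W|-d\geq n-3d .
\]
The first load is $\sum_{i\in V}r_i$ plus the number of nonzero pairs of $\X$ inside $U$, $V$ or $W$. The second is $\sum_{i\in V}r_i'$ plus the corresponding number for $\Y$, which is no larger. The load thus drops by at least $(n-3d)^2$, as claimed.

Since loads lie in $[0,nd/2]$, every chain can be divided into at most $L$ consecutive \emph{phases}, where a phase is a chain all of whose shifts have the same cut.

\item[Step 3: a phase can be imitated from a nearby matrix.]
Let $\X,\X'\in\mathcal S$ with $\|\X-\X'\|\leq\varepsilon$, and let $\X=\X_0,\X_1,\ldots,\X_m$ be a phase. We claim that some matrix within distance $2\varepsilon$ of $\X_m$ is reachable from $\X'$, however large $m$ is.

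All the shifts of the phase subtract real multiples of one matrix $\D=\D_S$. Let $t_h\D$ be the total subtracted by the shifts among the first $h$ moves, with $t_0=0$, and put $\HH_h=\X_h+t_h\D$. Define
\[
\theta(z)=\operatorname{sign}(z)\max\{|z|-\varepsilon,0\}.
\]
This function is odd and non-decreasing, and $|\theta(z)-z|\leq\varepsilon$. We apply it to matrices entry by entry. Since the entries of $\D$ are $0$ and $\pm1$, we have $\theta(t\D)=\theta(t)\D$. Set
\[
\X_h'=\theta(\HH_h)-\theta(t_h\D)=\theta(\HH_h)-\theta(t_h)\D .
\]
This matrix is skew-symmetric and vanishes wherever $\X_h$ does, so it is sparse. Moreover, $\|\X_h'-\X_h\|\leq2\varepsilon$.

If the move from $\X_h$ to $\X_{h+1}$ is a shift, then $\HH_{h+1}=\HH_h$. So $\X'_{h+1}$ either equals $\X_h'$ or is obtained from it by a shift. If the move is a contraction, then $t_{h+1}=t_h$ and each entry of $\HH_{h+1}$ lies between those of $t_h\D$ and $\HH_h$. The monotone function $\theta$ preserves this relation, so $\X'_{h+1}\sqsubseteq\X'_h$. Finally, $\X'_0=\theta(\X)\sqsubseteq\X'$, because $\|\X-\X'\|\leq\varepsilon$. Hence $\X'_m$ is reachable from $\X'$, which proves the claim.

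\item[Step 4: the value of a sparse matrix.]
For $\X\in\mathcal S$ define
\[
\mu(\X)=\sup\{\|\Y\| : \Y\text{ is reachable from }\X\}.
\]
Let $\Y$ be reachable from $\X$ and let $\X'\in\mathcal S$. Applying Step 3 to each of the at most $L$ phases in turn, we find $\Y'$ reachable from $\X'$ with $\|\Y-\Y'\|\leq2^L\|\X-\X'\|$. Taking first $\X'=\zero$, and then a general $\X'$, we obtain
\begin{equation}
\label{eq:mu}
\|\X\|\leq\mu(\X)\leq2^L\|\X\|,
\qquad
|\mu(\X)-\mu(\X')|\leq2^L\|\X-\X'\| .
\end{equation}
By its definition, $\mu$ does not increase under a move. Since shifts are reversible, they leave it unchanged. Relabelling the alternatives and multiplying by a nonzero real $\lambda$ both carry chains to chains. Hence $\mu$ is invariant under relabelling and $\mu(\lambda\X)=|\lambda|\mu(\X)$.

\item[Step 5: extension to all matrices.]
On $\mathcal U=\mathcal Z+\mathcal S$ define $J(\Z+\X)=\mu(\X)$. This is well defined because $\mu$ is unchanged by shifts. For a graph $G$ on $N$, let $\mathcal X_G$ be the space of skew-symmetric matrices supported on its edges. Then $\mathcal U$ is the union of the finitely many linear spaces $\mathcal Z\oplus\mathcal X_G$, where $G$ has maximum degree at most $d$. The sums are direct since $\mathcal S\cap\mathcal Z=\{\zero\}$. By (\ref{eq:mu}), $J$ is continuous on each of these closed sets. So $\mathcal U$ is closed and $J$ is continuous on it. Also, $J>0$ on $\mathcal U\setminus\mathcal Z$.

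Give the space of skew-symmetric matrices the Euclidean norm $|\cdot|$. Let $\pi$ be the orthogonal projection onto $\mathcal Z^{\perp}$, and $\Omega$ the unit sphere of $\mathcal Z^\perp$. Tietze's theorem states that a continuous real function on a closed subset of a metric space has a continuous extension to the whole space. Let $g$ be such an extension of $\ln J$ from $\mathcal U\cap\Omega$ to $\Omega$. The finite group generated by the relabellings and by $\X\mapsto-\X$ commutes with $\pi$ and preserves $\Omega$, $\mathcal U$ and $J$. After averaging over this group, we may assume that it preserves $g$ as well. Define
\[
I(\X)=|\pi\X|\,\exp g\Big(\frac{\pi\X}{|\pi\X|}\Big)\quad\text{if }\X\notin\mathcal Z,
\qquad I(\X)=0\quad\text{if }\X\in\mathcal Z .
\]
A1, A2 and A6 hold by construction. A3 holds since $I(b\X)=bI(\X)$ for $b>0$, and A5 holds since $g$ is continuous and bounded. Both $\mathcal U$ and $J$ are invariant under addition of consistent matrices, $\mathcal U$ is a cone and $J$ is homogeneous. Therefore $I=J$ on $\mathcal U$. If $\Z\in\mathcal Z$, $\X\in\mathcal S$ and $\Y\sqsubseteq\X$, then
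\[
I(\Z+\Y)=\mu(\Y)\leq\mu(\X)=I(\Z+\X).
\]
This is R$(d)$, which implies A4. Finally, (\ref{eq:bound}) follows from (\ref{eq:mu}).\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rows}(ii)]
Suppose that $I$ satisfies A1, A5 and R$(d)$. Since $3\leq n\leq3d-2$, we can partition $N$ into nonempty sets $V_1,V_2,V_3$ with
\[
|V_1|\leq d,\qquad |V_2|\leq d-1,\qquad |V_3|\leq d-1 .
\]
Fix $u\in V_1$ and $w\in V_3$. The pair $e=\{u,w\}$ will keep the value $0$ throughout.

\begin{description}
\item[Step 1: exchanging the errors across a cut.]
Fix $S\in\{V_1,V_2\}$, $\Z\in\mathcal Z$ and $t>0$. Let $E$ be the set of pairs, other than $e$, with exactly one element in $S$. For $P\subseteq E$, let $\X_P$ be the matrix which equals $\Z+t\D_S$ on $P$, is zero on $e$, and equals $\Z$ elsewhere. It can differ from $\Z$ only on $P\cup\{e\}$, and from $\Z+t\D_S$ only on $(E\setminus P)\cup\{e\}$. Call $P$ \emph{balanced} if, in each of these two sets, every element of $N$ lies in at most $d$ pairs. We claim that $I(\X_P)$ is the same for all balanced $P$.

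If $P\subseteq Q$ are both balanced, then $\X_P$ is a correction of $\X_Q$ towards $\Z$, and $\X_Q$ is a correction of $\X_P$ towards $\Z+t\D_S$. By R$(d)$, $I(\X_P)=I(\X_Q)$. It is therefore enough to connect any two balanced sets through balanced sets, adding or deleting one pair at a time.

An element $j\notin S$ lies in at most $d$ pairs of $E\cup\{e\}$: at most $|V_1|$ if $S=V_1$, and at most $|V_2|+1$ if $S=V_2$. It thus imposes no condition. For $i\in S$, let $m_i$ be the number of pairs of $E$ containing $i$, and $P_i$ the set of those in $P$. Put $d_i=d-1$ if $i=u$, and $d_i=d$ otherwise. The sets $P_i$ are disjoint, and $P$ is balanced if and only if
\begin{equation}
\label{eq:balanced}
m_i-d_i\leq|P_i|\leq d_i\qquad\text{for all } i\in S .
\end{equation}
For $i\neq u$ we have $m_i=n-|S|\leq2d-1$, and if $S=V_1$ then $m_u=|V_2|+|V_3|-1\leq2d-3$. So the lower bound in (\ref{eq:balanced}) is always smaller than the upper bound.

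Now let $P\neq Q$ be balanced, and choose $i$ with $P_i\neq Q_i$. If $|P_i|<|Q_i|$, add to $P$ a pair of $Q_i\setminus P_i$. If $|P_i|>|Q_i|$, delete a pair of $P_i\setminus Q_i$. If $|P_i|=|Q_i|$, both operations are available and at least one preserves (\ref{eq:balanced}). In each case we obtain a balanced set whose symmetric difference with $Q$ is smaller, and the claim follows.

\item[Step 2: alternating between the two cuts.]
Let $\M(p,q,r)$ be the matrix which is zero inside each $V_h$ and has the entries $p$ on $V_1\times V_2$, $q$ on $V_1\times V_3$ and $r$ on $V_2\times V_3$, except that its entry $(u,w)$ is zero. Let $t>0$ and let $s$ be real.

Apply Step 1 with $S=V_1$ and $\Z=s\D_{V_1\cup V_2}$. The set $P$ of all pairs between $V_1$ and $V_2$ is balanced, and so is $E\setminus P$, because $|V_2|,|V_3|\leq d-1$. This gives
\[
I(\M(t,s,s))=I(\M(0,s+t,s)).
\]
Next apply Step 1 with $S=V_2$ and $\Z=s\D_{V_1\cup V_2}+t\D_{V_1}$. The set of all pairs between $V_1$ and $V_2$ and its complement in $E$ are again balanced, because $|V_1|,|V_3|\leq d$. This gives
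\[
I(\M(0,s+t,s))=I(\M(t,s+t,s+t)).
\]

\item[Step 3: passing to the limit.]
Take $t=1/m$ and use Step 2 for $s=0,t,\ldots,(m-1)t$. We obtain
\[
I(\M(1/m,0,0))=I(\M(1/m,1,1))
\]
for every positive integer $m$. By A5 and A1, $I(\M(0,1,1))=I(\zero)=0$. But $\M(0,1,1)$ has $\tau_{uvw}=1$ for every $v\in V_2$, which contradicts A1.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rows}(iii)]
Let $2d<n$ and take the index which is $0$ on consistent matrices and $1$ elsewhere, used by \citet{BF2015} to show the independence of A5. It satisfies A1--A4 and A6. A violation of R$(d)$ would need a consistent $\Z+\X$ with $\Z\in\mathcal Z$ and $\X$ sparse and nonzero, which (\ref{eq:half}) excludes.

If $2d\geq n$ and $|S|=\lfloor n/2\rfloor$, then $\D_S$ is consistent and sparse. Keeping only one of its nonzero pairs gives an inconsistent $\Y\sqsubseteq\D_S$, so A1 and R$(d)$ cannot both hold.
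\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:K}]
The index $K$ is an increasing function of $\max|\tau_{ijk}|$, which is unchanged by the addition of a consistent matrix. So we need only consider corrections towards $\zero$. If $\X$ is supported on two disjoint pairs, with entries $p$ and $q$, this maximum is $\max\{|p|,|q|\}$. If it is supported on two pairs with a common element, say $x_{12}=p$ and $x_{13}=q$, then for $n\geq4$ the maximum is
\[
\max\{|p|,|q|,|p-q|\}=\max\{0,p,q\}-\min\{0,p,q\}.
\]
Neither expression increases under a correction, which proves T$(2)$.

Now take $x_{12}=x_{23}=x_{13}=1$ and all other pairs zero. Correcting $x_{13}$ to $0$ raises the maximum from $1$ to $2$, in violation of T$(3)$ and R$(2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:CD}]
We treat sufficiency first, and then necessity in each part.
\begin{description}
\item[Sufficiency.]
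A1--A3, A5 and A6 are immediate for $CD$, and A4 follows from the case $k=1$ below. Again it is enough to consider corrections towards $\zero$, and these can be carried out one pair at a time. Suppose that $|x_{ij}|$ is reduced by $h>0$. Let $m$ be the number of $l\notin\{i,j\}$ with $x_{il}\neq0$ or $x_{jl}\neq0$. For these $l$, the quantity $|\tau_{ijl}|$ rises by at most $h$. For the other $n-2-m$ it falls by exactly $h$. The sum over all triads therefore changes by at most $(2m-n+2)h$. Since $m\leq2(d-1)$ in the case of R$(d)$, and $m\leq k-1$ in the case of T$(k)$, all four conditions are sufficient.

\item[Necessity in (i).]
Let $m=\lfloor n/2\rfloor$. This is the least integer with $2m>n-2$, and $m\leq n-2$. Choose disjoint sets $U,W\subseteq\{3,\ldots,n\}$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Put $x_{12}=1$, $x_{1l}=1$ for $l\in U$, $x_{l2}=1$ for $l\in W$, and let all other pairs be zero. If $4d>n+2$, then $m\leq2(d-1)$ and $\X$ is sparse. If $2k>n$, then $\X$ has $m+1\leq k$ nonzero pairs.

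Correcting $x_{12}$ to $0$ changes $|\tau_{12l}|$ from $0$ to $1$ for $l\in U\cup W$, and from $1$ to $0$ for the other $l\geq3$. A sum over triads thus increases by $(2m-n+2)F(1)>0$.

\item[Necessity in (ii).]
Call a set of pairs admissible if the axiom in question allows errors on all of them. Suppose that the pairs between some $S$ and $S^c$ can be divided into three sets $P,Q,E$, where $E$ is nonempty and both $P\cup E$ and $Q\cup E$ are admissible. Let $\X$ equal $\D_S$ on $P\cup E$, let $\Y$ equal $\D_S$ on $P$, and let both vanish elsewhere. Then $\Y$ is a correction of $\X$ towards $\zero$, and $\X$ is a correction of $\Y$ towards $\D_S$. Strictness would give $I(\Y)<I(\X)<I(\Y)$.

It remains to find such a division. If $2k\geq n$, take $S=\{1\}$, let $E$ consist of one pair, and divide the other $n-2$ pairs into two sets of size at most $k-1$. If $4d\geq n+2$, choose $S$ with $1\leq|S|,|S^c|\leq2d-1$. Number the elements of each side consecutively from $0$, and colour each pair between the sides by the sum of its two numbers modulo $2d-1$. Pairs of the same colour are disjoint. Take for $E$ the pairs of colour $0$, for $P$ those of colours $1,\ldots,d-1$, and for $Q$ those of the remaining $d-1$ colours.\qedhere
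\end{description}
\end{proof}

\end{document}
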